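# Reinforcement Learning, Aspirations and Trembling Hands

Claude

*Autonomous unpublished manuscript*

**Abstract**

An endogenous aspiration level leaves the expected motion of reinforcement learning unchanged away from the lower bound on propensities, and so has been thought to add little. This paper shows that, together with that bound, it refines Nash equilibrium. Two players learn over the reduced strategies of a finite extensive form game with generic payoffs and no chance moves. Almost surely, any limit of play that induces a single outcome is a trembling-hand perfect equilibrium of the normal form. Under perfect information this covers every limit. A pure profile is the limit with positive probability if and only if it is uniformly perfect. In two-stage games such as the ultimatum game, play converges almost surely to the subgame perfect equilibrium, provided that backward induction meets no ties and the follower has a choice on the equilibrium path. The cause is an accounting identity, which stops step sizes and trembles from vanishing faster than $n^{-1/2}$.

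*Journal of Economic Literature* classification numbers: C72, C73, D83.

Keywords: Reinforcement Learning, Aspirations, Perfect Equilibrium, Ultimatum Game.

## 1 Introduction

Can players who know nothing of a game learn to give up an incredible threat? A threat that works is seldom tested, and so is seldom punished. Gale, Binmore and Samuelson (1995) show that the replicator dynamics, with or without noise, can settle near equilibria of the ultimatum game that are not subgame perfect. Roth and Erev (1995) find similar persistence in simulations of reinforcement learning. Hopkins (1999, 2002) shows that the expected motions of reinforcement learning and of stochastic fictitious play are both versions of the replicator dynamics. One would therefore expect little refinement from any model in this family.

Section 9 of Hopkins (1999) examines one further member, based on Erev and Roth (1998) and Erev and Rapoport (1998). A strategy is reinforced by its payoff less an aspiration level, which is a moving average of past payoffs. A floor keeps the propensities positive. Hopkins observes that away from the floor the aspiration level cancels from the expected motion. He concludes that it affects only the step size.

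Here we ask which equilibria this model can learn. The floor turns out to be decisive. Up to a bounded term, the sum of a player's propensities equals the total disappointment that the floor has absorbed, and this grows no faster than $\sqrt n$. So in period $n$ the step size is at least of order $n^{-1/2}$, and so is the probability of each of the opponent's strategies. The pressure against a weakly dominated strategy is the product of the two, and $\sum 1/n$ just diverges.

There are three main results. The first two concern two-player extensive form games with generic payoffs and no chance moves. Almost surely, any limit of play with a sure outcome is a perfect equilibrium of the normal form, in the sense of Selten (1975), and the trembles that support it can be calculated. The pure profiles learnt with positive probability are exactly those that are uniformly perfect, a notion due to Harsanyi and Selten (1988). The third result is global. In a class of two-stage games that includes the ultimatum game, play converges to the subgame perfect equilibrium with probability one from every initial state. No condition is placed on the height of the floor or the speed at which aspirations adjust.

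Existing results are of a different kind. For the model without aspirations, Beggs (2005) shows that strictly dominated strategies vanish, and Hopkins and Posch (2005) rule out convergence to rest points that are not Nash equilibria. For weak dominance, Mertikopoulos and Sandholm (2016) obtain a conditional result in continuous time: either the dominated strategy vanishes, or the opposing strategies that expose it do. Subgame perfection has been obtained by Jehiel and Samet (2005), Laslier and Walliser (2005) and, for a general class of rules, Pak and Xu (2016). Their results cover longer games than our global result does, but their players follow the game tree and keep a score for each move. The players here score whole strategies and observe only their own payoffs. They do not know that there is a tree.

Börgers and Sarin (2000) study another model of endogenous aspirations and find probability matching. Closest in mechanism is the penalised bandit algorithm of Lamberton and Pagès (2008) and Gadat, Panloup and Saadane (2018). There a single agent is given schedules for her steps and penalties, which in the latter paper are both of order $n^{-1/2}$. In the present model no parameter depends on time.

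Section 2 sets out the model and the identity. Section 3 describes the games. Section 4 characterises the limits of play, Section 5 treats two-stage games, and Section 6 discusses what remains open.

## 2 Learning with Endogenous Aspirations

Players A and B have $N\ge2$ and $M\ge 2$ strategies. If A plays $i$ and B plays $j$, they receive $a_{ij}$ and $b_{ji}$. Payoffs may have either sign, and neither of the matrices $A$, $B$ is constant. We describe the rule for A, adding superscripts when the players must be distinguished.

In period $n$, A has propensities $q_{in}$ and plays $i$ with probability

$$x_{in}=q_{in}/Q_n,\qquad Q_n=\sum_i q_{in}.\tag{1}$$

B draws independently from his mixed strategy $y_n$. If A plays $i$ and receives $\pi_n$, then

$$q_{i,n+1}=\max\{q_{in}+\pi_n-s_n,\ \bar q\},\tag{2}$$

and her other propensities are unchanged. Her aspiration level follows

$$s_{n+1}=s_n+\beta(\pi_n-s_n).\tag{3}$$

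These are equations (38) and (39) of Hopkins (1999). The parameters $\bar q>0$ and $0<\beta<1$, and the initial values $q_{i0}\ge\bar q$ and $s_0$, are arbitrary and may differ between the players.

Let $\ell_n\ge0$ be the amount by which the floor raises the propensity in (2), and let $L_n=\sum_{m<n}\ell_m$. Let $R$ be the length of an interval containing $s_0$ and all the player's payoffs, so that $\ell_n\le|\pi_n-s_n|\le R$.

**Proposition 1** *Whatever the opponent does,*

$$Q_n=Q_0+\frac{s_n-s_0}{\beta}+L_n,\tag{4}$$

*and $Q_n=O(\sqrt n)$ with probability one.*

**Proof:** By (2) and (3), $Q_{n+1}-Q_n=(s_{n+1}-s_n)/\beta+\ell_n$, which gives (4). The floor can bind only if the chosen propensity is below $\bar q+R$. This has conditional probability at most $N(\bar q+R)/Q_n$. Hence, for some constant $C$, the variable $\xi_n=L_{n+1}^2-L_n^2$ has conditional mean at most $C$ and conditional second moment at most $CQ_n$. The first bound gives $\mathbb E Q_n=O(\sqrt n)$. The second then gives $\sum \mathbb E\xi_n^2/n^2<\infty$. By the strong law for martingales, $L_n^2\le Cn+o(n)$. ∎

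Thus $Q_n$ does not perform a random walk, as Hopkins suggests. It stays within a bounded distance of a nondecreasing process. The proposition also implies

$$S_n:=\sum_{m<n}\frac1{Q^A_mQ^B_m}\longrightarrow\infty,\tag{5}$$

so every cell of the payoff matrix is played infinitely often.

**Proposition 2** *With probability one, if $(x_n,y_n)$ converges, then $Q^A_n$ and $Q^B_n$ tend to infinity, the limit is a Nash equilibrium, and neither player's limit strategy is fully mixed.*

**Proof:** See the Appendix. ∎

In particular, play almost surely fails to converge in a $2\times2$ game whose only equilibrium is fully mixed.

## 3 Games in Extensive Form

Consider a finite two-player game tree without chance moves, with payoffs $a(z)$ and $b(z)$ at terminal node $z$. Learning takes place in the reduced normal form: strategies that lead to the same terminal node against every opposing strategy are identified. Write $z(i,j)$ for the node reached by the profile $(i,j)$.

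Fix a terminal node $z$. Let $T^A$ be the set of A's strategies that make all her moves on the path to $z$. Let $O^A$ be its complement, the *off-path* strategies. Define $T^B$ and $O^B$ likewise. Then $z(i,j)=z$ exactly when $(i,j)\in T^A\times T^B$. A mixed profile has the *sure outcome* $z$ if it is supported on $T^A\times T^B$.

We call the game *generic* if it satisfies the following conditions, and the same conditions with the players exchanged.

**Assumptions G**

1. A's payoffs at different terminal nodes are different.
2. The row sums $\sum_j a_{ij}$ are different for different $i$.
3. For no $z$ are there mixed strategies $x$ on $T^A$ and $\rho$ on $O^B$ such that all strategies in the support of $x$ earn the same against $\rho$, while all strategies in the support of $\rho$ earn exactly $b(z)$ against $x$.

**Lemma 1** *For every tree, Assumptions G hold for Lebesgue almost all payoffs.*

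**Proof:** Almost every payoff vector has entries that are algebraically independent over the rationals. Take such a vector. G1 is immediate. Suppose that $i$ and $k$ can reach the same set of terminal nodes. Then $k$ is on the path to $z(i,j)$ for every $j$, so $z(k,j)=z(i,j)$ and $i=k$. Different row sums are therefore different integer linear forms in the payoffs, which gives G2.

Suppose that G3 fails, with supports $I$ and $J$. The linear system

$$\sum_{j\in J}a(z(i,j))\rho_j=\alpha\quad(i\in I),\qquad \sum_{j\in J}\rho_j=1$$

has a real solution $(\rho,\alpha)$. So it has one in the field generated by the $a(z')$ with $z'\ne z$. The field isomorphism $a(z')\mapsto b(z')$ gives a solution $(\rho',\alpha')$ of the same system with $b$ in place of $a$, where $\alpha'$ is a rational function of the $b(z')$, $z'\neq z$. Averaging over $x$ yields $\alpha'=\sum_j\rho'_j(Bx)_j=b(z)$, contrary to independence. ∎

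The last argument is in the spirit of Mas-Colell (2010).

A profile is *perfect* if each player's strategy is a best reply all along some sequence of fully mixed profiles converging to it. A perfect equilibrium uses no weakly dominated strategy. A pure profile is *uniformly perfect* if, for all small $\varepsilon>0$, each strategy remains a best reply when the opponent, with probability $\varepsilon$, chooses uniformly among all his strategies instead. Both notions are applied here to the reduced normal form.

## 4 What Can Be Learnt

Let $(x^*,y^*)$ be a Nash equilibrium with sure outcome $z$. For $j\in O^B$, let $X_j=b_{ji}-b(z)$, with $i$ drawn from $x^*$. Write $\theta_j=-\mathbb EX_j\ge0$ for the expected loss from $j$. Near the equilibrium, B's aspiration is usually close to $b(z)$. So each time he tries $j$, its propensity moves roughly according to

$$q\mapsto\max\{q+X_j,\ \bar q\}.\tag{6}$$

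This is the queueing recursion of Lindley (1952). For bounded steps that are not identically zero, it has a stationary distribution $\nu_j$ if and only if $\theta_j>0$. That distribution is then unique and has finite mean (Asmussen, 2003, Chapters III and X). Define the *tremble weight* of $j$ as the harmonic mean

$$h_j=\Big(\int q^{-1}\,d\nu_j\Big)^{-1},$$

and put $h_j=\infty$ if $\theta_j=0$. Define $\theta_i$ and $h_i$ for $i\in O^A$ in the same way.

**Proposition 3** *Let the game be generic. With probability one, if $(x_n,y_n)$ converges to a profile $(x^*,y^*)$ with a sure outcome $z$, then the following hold, as do their counterparts for B.*

*(a) Every $i\in O^A$ has $\theta_i>0$.*

*(b) If $O^A$ is not empty and $\kappa=\sum_{i\in O^A}h_i\theta_i$, then $Q^A_n\sim\sqrt{2\kappa n}$. The number of times $i\in O^A$ is played in the first $n$ periods is asymptotic to $h_i\sqrt{2n/\kappa}$.*

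*(c) Every strategy in the support of $x^*$ maximises $\sum_{j\in O^B}h_ja_{ij}$ over $i\in T^A$.*

*(d) The profile $(x^*,y^*)$ is a perfect equilibrium.*

*For pure limits only G1 is needed. If the game has perfect information, then with probability one any limit has a sure outcome.*

**Proof:** See the Appendix. ∎

At a pure limit each $X_j$ is a negative constant, so $h_j=\bar q$. All mistakes are then made equally often, whatever they cost. This gives a necessary condition on pure limits, which is also sufficient.

**Proposition 4** *Assume G1 and G2, and fix any parameters and initial state. A pure profile is the limit of $(x_n,y_n)$ with positive probability if and only if it is uniformly perfect.*

**Proof:** See the Appendix. ∎

This selection differs from backward induction. Suppose that A can stay out, for payoffs $(2,1)$, or enter. If she enters, B can stop, for $(1,2)$, or continue. If he continues, A chooses between $(4,3)$ and $(0,0)$. Backward induction leads to $(4,3)$. But staying out and stopping is uniformly perfect, and so is learnt with positive probability. When A enters by mistake, she is as likely to choose $(0,0)$ as $(4,3)$, and B does better to stop.

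## 5 Two-Stage Games

Now let B, the leader, choose a move $j$. Player A, the follower, replies, and the game ends. A strategy for A is a plan that gives a reply to each move. Her strategy set may be any set of distinct plans that includes the optimal plan, for example the acceptance thresholds in an ultimatum game. In place of Assumptions G we use the following.

**Assumptions S**

1. The follower has a unique best reply to each move. Call the plan that makes these replies strategy 1.
2. The leader's payoffs $b_{j1}$ against this plan are distinct. Call his best move strategy 1.
3. Some plan of the follower replies to move 1 differently from plan 1.

These hold in every finite ultimatum game in which all offers are positive and each can be rejected.

**Proposition 5** *Under Assumptions S, for all parameters and every initial state, $(x_n,y_n)$ converges with probability one to the subgame perfect equilibrium $(1,1)$.*

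**Proof:** See the Appendix. ∎

The players may therefore begin with arbitrarily large propensities for an equal split and for rejecting anything less. They still end with the smallest offer being made and accepted.

## 6 Conclusions

Two learning rules can share their expected motion in the interior of the strategy space while only one of them refines Nash equilibrium. With endogenous aspirations, the trembles and the step size are produced by the same floor, and they vanish just slowly enough for the trembles to matter. Hopkins (1999) suggested that extensive form games might separate models that look alike. They do so for this variant of reinforcement learning.

The results are asymptotic. When both players move on the equilibrium path, the selection among on-path strategies accumulates like $\log n$, and it may be invisible in an experiment. We have not classified limits with random outcomes in games of imperfect information, nor shown that mixed limits occur. Almost sure convergence is proved only for the games of Section 5. Finally, (4) uses the linear rule (3), and the divergence in (5) has no room to spare. Asymmetric adjustment of aspirations, or a third player whose tremble is also needed, would require a new analysis.

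## Appendix

**Notation.** Rescale each player's payoffs, propensities and aspirations so that $\bar q=1$. Symbols without a superscript refer to A unless stated otherwise. The period index is usually dropped. We write $\sum^n$ for a sum over periods $m<n$, $\Delta$ for a forward difference, and $E$ for expectation given the history at the start of the period.

All claims hold almost surely; auxiliary parameters and test functions are taken from countable sets. The positive constants $C$ and $c$ depend only on the game, the learning parameters and the initial state. Constants implicit in $O(\cdot)$ may also depend on the sample path and on auxiliary parameters.

Let $u_i=(Ay)_i$ and $d_i=u_i-x\cdot Ay$. Let $r=\pi-s$. Let $r_i$ and $\ell_i$ equal $r$ and $\ell$ when $i$ is played, and zero otherwise. Put $D_i=\sum_jy_j|a_{ij}-s|$ and $D=E|r|$. Then

$$\Delta q_i=r_i+\ell_i,\qquad Er_i=x_i(u_i-s),\qquad E|r_i|=x_iD_i,\qquad u_i-s=d_i+Er .$$

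By (4), the nondecreasing sequence $\Lambda_n=\max\{1,Q_0-R/\beta+L_n\}$ satisfies $\Lambda\le Q\le\Lambda+C$ and $|\Lambda-L|\le C$. In particular, $Q$ is either bounded or tends to infinity.

**Sums.** Take an $O$ or $o$ comparison between the partial sums of two nonnegative sequences. By summation by parts, it survives, up to $O(1)$, when both are weighted by a sequence within constant factors of a positive nonincreasing one, such as $1/Q$. We call this *reweighting*.

Write $\xi\preceq\xi'$ if

$$\max_{\tau\le n}\ \sum_{m=\tau}^{n-1}(\xi_m-\xi'_m)=O(\log n).$$

This relation is transitive and additive. It is preserved by multiplication by a nonnegative nonincreasing sequence. If $\phi_n=O(\log n)$, then $\pm\Delta\phi\preceq0$. In particular $\pm r\preceq0$, by (3).

If $\xi$ is uniformly bounded and known at the end of each period, then for every $\varepsilon>0$

$$\sum\nolimits^n(\xi-E\xi)=o\Big(\sum\nolimits^nE|\xi|\Big)+O(1),\qquad \pm(\xi-E\xi)\preceq\varepsilon E|\xi|.\tag{7}$$

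The first claim holds because a square integrable martingale converges where its predictable variation is finite, and is of smaller order than that variation elsewhere (Williams, 1991, Chapter 12). For the second, $\exp\{\lambda\sum_{m=\tau}^{n-1}(\pm(\xi-E\xi)-\varepsilon E|\xi|)\}$ is a supermartingale in $n$ for small $\lambda>0$. It ever exceeds $\tau^2$ with probability at most $\tau^{-2}$, and the Borel–Cantelli lemma applies.

**Aspirations.** Fix an outcome $z$ and put $v=a(z)$. By (3), $s-v$ is a geometric average of past values of $\pi-v$. So if $0\le w\le1$ and $w_{m+k}\le C(1+k)^2w_m$, then

$$\sum_{m=\tau}^{n-1}w|s-v|\le C+C\sum_{m=\tau}^{n-1}w|\pi-v|.\tag{8}$$

This applies to $w=1$. It also applies to $w=x_i$, since $q_i$ and $Q$ are at least 1 and move by at most $R$ in a period. Let $e=\sum_{O^A}x_i+\sum_{O^B}y_j$, so that $E|\pi-v|\le Ce$. From (7) and (8), each $\xi$ among $|s-v|$, $|r|$, $D$ and $D_k$ with $k\in T^A$ satisfies

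$$\sum\nolimits^n\xi=O\Big(1+\sum\nolimits^ne\Big),\qquad \xi\preceq Ce.\tag{9}$$

The next lemma allows a strategy with a small advantage to leave the floor.

**Lemma 2** *Fix $i$ and put $\Gamma_n=\sum^n(D_i+D)/Q$. For each $\varepsilon>0$ there are a number $K$ and a function $g:[1,\infty)\to[1,K]$ such that, on the event $Q_n\to\infty$, the weights $w=g(q_i)/Q$ satisfy*

$$\sum\nolimits^nwd_i\le K\log q_{in}+\varepsilon\Gamma_n+O(1),\qquad wd_i\preceq\varepsilon\frac{D_i+D}{Q},\tag{10}$$

*and $\sum^n|\Delta w|=o(\Gamma_n)+O(1)$. The last estimate also holds for $w=1/Q$. If $q_{in}\to\infty$, then*

$$\log q_{in}=\sum\nolimits^nd_i/Q+o(\Gamma_n)+O(1).\tag{11}$$

**Proof:** For small $\alpha>0$, let $g(q)=\min\{q^{1-\alpha},K\}$ and $f(q)=\int_1^qg(t)\,dt/t$, so that $0\le f(q)\le K\log q$. Choose $K$ with $K^{-\alpha/(1-\alpha)}\le\alpha$. Then $q|f''(q)|\le\alpha$ almost everywhere. Since $\Delta q_i\ge r_i$ and $|\Delta q_i|\le|r_i|\le R$,

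$$\Delta f(q_i)\ge\big(g(q_i)r_i-C\alpha|r_i|\big)/q_i .$$

Also $|\Delta w|\le CK(|r_i|/q_i+|r|/Q)/Q$, so $E|\Delta w|\le CK(D_i+D)/Q^2$. The same bound holds for $w=1/Q$. With (7), this gives the estimates on $\sum^n|\Delta w|$.

By (3), $|\Delta(ws)/\beta-wr|\le C|\Delta w|$. Hence

$$\Delta\big(f(q_i)-ws/\beta\big)\ \ge\ \xi:=\frac{g(q_i)r_i-C\alpha|r_i|}{q_i}-wr-C|\Delta w|.$$

Here $E\xi\ge wd_i-C(\alpha+K/Q)(D_i+D)/Q$ and $E|\xi|\le CK(D_i+D)/Q$. Take $C\alpha<\varepsilon$ and apply the two parts of (7) to obtain (10).

If $q_i\to\infty$, the floor eventually ceases to bind for $i$, and

$$\Delta\Big(\log q_i-\frac{s}{\beta Q}\Big)=\frac{r_i}{q_i}-\frac rQ+O\Big(\frac{|r_i|}{q_i^2}+\frac{|r|}{Q^2}\Big).$$

The leading terms have conditional mean $d_i/Q$, so (7) gives (11). ∎

**Proof of Proposition 2.** Suppose that $x_n$ converges and $Q_n$ is bounded. Then $\ell_n\to0$. The probability of the strategy $i$ just played changes by $(1-x_{in})(r_n+\ell_n)/Q_{n+1}$, and $1-x_{in}\ge1/Q_n$. So $r_n\to0$. Since

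$$\pi_{n+1}-\pi_n=r_{n+1}-(1-\beta)r_n,\tag{12}$$

the payoff is eventually constant. This is impossible, as every cell is played infinitely often. Thus $Q_n\to\infty$. By (4), some propensity is at the floor infinitely often, and that strategy has probability zero in the limit.

If some $d_i$ had a positive limit, then (10) with small $\varepsilon$, together with $\Gamma_n\le2R\sum^n1/Q$, would give $\sum^n1/Q=O(\log n)$. This contradicts Proposition 1. The same arguments apply to B. ∎

**Lemma 3** *Suppose that play converges to a Nash equilibrium with sure outcome $z$. Let $j\in O^B$, with $X_j$ not identically zero. Let $w$ be bounded, known at the start of each period, and within constant factors of a positive nonincreasing sequence. If $W_n=\sum^nwy_j\to\infty$ and $\sum^n|\Delta w|=o(W_n)$, then*

$$W_n\Big/\sum\nolimits^n\frac{w}{Q^B}\longrightarrow h_j.$$

*This applies in particular to $w=1$. Moreover, $\sum^n\ell^B_j=(\theta_j+o(1))\sum^ny_j$.*

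**Proof:** In this proof $q$ is B's propensity for $j$ and $s$ is his aspiration. Proposition 1 gives $\sum y_j=\infty$, so $w=1$ is admissible. Let $P$ be the transition operator of (6) on the compact space $[1,\infty]$, with $\infty$ absorbing. Let $\mu_n$ be the probability measure that puts mass $w_my_{jm}/W_n$ on $q_m$ for each $m<n$.

By (7) and (8), and because $e\to0$, we have $\sum^ny_j|s-b(z)|=o(\sum^ny_j)$. Reweighting gives $\sum^nwy_j|s-b(z)|=o(W_n)$. For Lipschitz $\phi$,

$$E\Delta\phi(q)=y_j\big[(P\phi-\phi)(q)+O(\|x-x^*\|+|s-b(z)|)\big].$$

So by (7),

$$\frac1{W_n}\sum\nolimits^nw\,\Delta\phi(q)=\int(P\phi-\phi)\,d\mu_n+o(1).\tag{13}$$

If $\phi$ is also eventually constant, the left side tends to zero by summation by parts. A countable family of such functions is dense in $C[1,\infty]$, and $P$ preserves continuity. Hence every limit point $\mu$ of $\mu_n$ is invariant for $P$.

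If $\theta_j=0$, then $\mu$ is the point mass at $\infty$. If $\theta_j>0$, it is a mixture of that point mass and $\nu_j$. In the latter case take $w=1$ and $\phi(q)=q$. The left side of (13) has nonnegative lower limit. The function $P\phi-\phi$ equals $-\theta_j$ for large $q$, and has integral zero under $\nu_j$. So $\mu$ has no mass at $\infty$.

Thus, for every $\varepsilon>0$, there is a level $K$ such that $\sum^ny_j(1\{q>K\}-\varepsilon)$ is bounded above. By summation by parts this remains true with nonincreasing weights. So there is no mass at $\infty$ for general $w$ either, and $\mu_n\to\nu_j$.

The first claim now follows from $\sum^nw/Q^B=W_n\int q^{-1}d\mu_n$. For the last, $E\ell^B_j$ equals $y_j\,\mathbb E(1-q-X_j)^+$, up to the same errors as above, where $\mathbb E$ averages over $X_j$. With $\phi(q)=q$, we have $\mathbb E(1-q-X_j)^+=(P\phi-\phi)(q)+\theta_j$. Its integral under the limit measure is $\theta_j$ in both cases. Apply (7). ∎

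**Proof of Proposition 3.** By Proposition 2, the limit is a Nash equilibrium and both sums of propensities diverge. By G1, no $X_j$ vanishes, so Lemma 3 applies to all off-path strategies of both players. Put $\mathcal E_n=\sum^ne$. This diverges, since some player has an off-path strategy.

(a) For pure limits this follows from G1. In general, Lemma 3 and Proposition 1 give

$$\sum\nolimits^ny_j=O(\sqrt n)\ \text{ if }\theta_j>0,\qquad n^{-1/2}\sum\nolimits^ny_j\to\infty\ \text{ if }\theta_j=0,\tag{14}$$

and likewise for A. Suppose that some off-path strategy has zero loss, so that $\mathcal E_n/\sqrt n\to\infty$. Along a subsequence one player, say B, accounts for at least half of $\mathcal E_n$, and the vector $(\sum^ny_j)_{j\in O^B}$, normalised to have sum one, converges to some $\rho$. By (14), $\rho$ is supported on strategies with $\theta_j=0$.

Let $x^*_k>0$. The floor binds only finitely often for $k$, so by (7) and (9),

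$$q_{kn}=\sum\nolimits^nx_k(u_k-s)+o(\mathcal E_n)=x_k^*\sum\nolimits^n(u_k-s)+o(\mathcal E_n).$$

Also $q_{kn}=(x_k^*+o(1))Q_n$ and $Q_n\le Q_0+\sum^n|r|=O(\mathcal E_n)$. Therefore $\sum^n(u_k-s)=Q_n+o(\mathcal E_n)$. Subtracting these equations for two strategies $k,k'$ in the support gives

$$\sum_{j\in O^B}(a_{kj}-a_{k'j})\sum\nolimits^ny_j=o(\mathcal E_n).$$

So all strategies in the support earn the same against $\rho$, contrary to G3. This proves (a). By (14), $\mathcal E_n=O(\sqrt n)$.

(b) For $k\in T^A$ we have $E\ell_k\le CD_k/Q$, so $\sum^n\ell_k=o(\sqrt n)$ by (7) and (9). Put $H_n=\sum^n1/Q$, which is at least of order $\sqrt n$. Lemma 3 and (4) give $Q_n\sim\kappa H_n$. Hence $\Delta(H^2)\to2/\kappa$ and $H_n\sim\sqrt{2n/\kappa}$. Both claims follow, the second from Lemma 3 and (7).

(c) We may assume that $O^B$ is not empty. For $i\in T^A$ put

$$G_i=\sum_{j\in O^B}h_j\big(a_{ij}-(x^*A)_j\big).$$

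As $\sum_ix_i^*G_i=0$, it is enough to rule out $G_i>0$. Suppose that $G_i>0$.

By (9), $\sum^n(D_k+D)=O(\sqrt n)=O(\sum^n1/Q^B)$ for every $k\in T^A$. By reweighting, the corresponding sums $\Gamma_n$ are all $O(S_n)$, and so is $\sum^ne/Q$. Since the payoff is constant on $T^A\times T^B$,

$$d_i=\sum_{j\in O^B}y_j\big(a_{ij}-(x^*A)_j\big)+\sum_{l\in O^A}\theta_lx_l+o(e).\tag{15}$$

The weights $w$ of Lemma 2 meet the conditions of Lemma 3, because $\sum^nwy_j\ge S_n\to\infty$ and $\sum^n|\Delta w|=o(S_n)$. The middle term of (15) is nonnegative. So

$$\sum\nolimits^nwd_i\ge(G_i-o(1))\sum\nolimits^nw/Q^B\ge(G_i-o(1))S_n .$$

With $\varepsilon$ small, (10) now shows that $q_{in}\to\infty$.

We can therefore apply (11) to $i$, as well as to each strategy in the support of $x^*$. Lemma 3 with $w=1/Q$ gives

$$\log x_{in}-\sum_kx^*_k\log x_{kn}=\sum\nolimits^n\frac{u_i-\sum_kx_k^*u_k}{Q}+o(S_n)=(G_i+o(1))S_n .$$

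The left side is bounded above. By (5), the right side tends to infinity, a contradiction.

(d) Let $\tilde y$ be fully mixed and proportional to $h$ on $O^B$. Consider A's payoffs against $(1-\varepsilon)y^*+\varepsilon\tilde y$ for small $\varepsilon$. By (a), the strategies in $O^A$ are worse than those in $T^A$. By (c), $x^*$ is best among the latter. The same holds for B, so the limit is perfect.

Finally, suppose that a Nash equilibrium of a perfect information game has a random outcome. Pass to behaviour strategies, and take a last node that is reached with positive probability and at which the mover randomises. Each move used there leads to a single terminal node. The mover must be indifferent between these nodes, contrary to G1. ∎

**Proof of Proposition 4.** Necessity follows from Proposition 3(a) and (c), since at a pure limit each player's tremble weights are equal.

For sufficiency, label the profile $(1,1)$ and let $z$ be its outcome. Uniform perfection, G1 and G2 give

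$$\theta_i=a_{11}-a_{i1}>0\quad(i\in O^A),\qquad \gamma_k=\sum_{j\in O^B}(a_{1j}-a_{kj})>0\quad(k\in T^A,\ k\ne1),$$

and likewise for B.

For small $\eta>0$, consider an auxiliary process with the same updating rules (2) and (3), in which A plays each $i\ne1$ with probability

$$x_i=\frac{\min\{q_i,\eta\Lambda\}}{\tilde Q},\qquad \tilde Q=\min\{Q,(1+\eta)\Lambda\},$$

and otherwise plays 1. Player B does the same. Then $x_i\le\eta$ for $i\neq1$. Let $t=\min\{1,\eta\Lambda\}/\tilde Q$ be the probability of a strategy at the floor, so that

$$\tfrac12\min\{1/\Lambda,\eta\}\le t\le1/\Lambda.$$

Equations (4) and (7)–(9) remain valid, with (8) available for $w=x_i$, $i\ne1$. The constants $C$ and $c$ do not depend on $\eta$.

We show that, in the auxiliary process, $\Lambda\to\infty$ and $q_i/\Lambda\to0$ for all $i\neq1$, for both players. This suffices, for the following reason. The auxiliary probabilities then eventually agree with (1). So there is a finite history after which, with positive probability, they agree for ever and converge to $(1,1)$. The true process follows that history with positive probability. From then on the two processes can be coupled to coincide for as long as the probabilities agree.

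*Step 1: off-path strategies.* Let $i\in O^A$. Since $E|\pi-v|\le C\eta$, (7) and (8) give $x_i|s-v|\preceq C\eta x_i$. Since $|u_i-v+\theta_i|\le C\eta$, another use of (7) gives

$$\pm(r_i+\theta_ix_i)\preceq C\eta x_i .$$

For small $\eta$ this implies $r_i\preceq0$. Summing from the last visit to the floor, we find $q_{in}=O(\log n)$. Hence $\pm\Delta q_i\preceq0$, and

$$\pm(\ell_i-\theta_ix_i)\preceq C\eta x_i.\tag{16}$$

Next,

$$E\Delta q_i\le x_i\big(-\min\{\theta_i,q_i-1\}+C\eta+|s-v|\big),$$

so $x_i\min\{\theta_i,q_i-1\}\preceq C\eta x_i$. Also $0\le x_i-t\le x_i(1-1/q_i)\le Cx_i\min\{\theta_i,q_i-1\}$. Thus $x_i-t\preceq C\eta x_i$, and for small $\eta$,

$$x_i-t\preceq C\eta t.\tag{17}$$

By (16), $\Lambda_n\ge cn\min\{1/\Lambda_n,\eta\}-O(\log n)$. So eventually $\Lambda_n\ge c\sqrt n$, and $q_i/\Lambda\to0$.

All this applies to each player who has an off-path strategy. Put $\sigma_m=(m+1)^{-1/2}$. Then (17) gives $e\preceq C\sigma$. By (9), $\ell\le|r|\preceq C\sigma$ for both players. So eventually, for both players, $\Lambda_n\le C\sqrt n$ and $t\ge c\sigma$.

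*Step 2: the drift of an on-path strategy.* Let $k\in T^A$, $k\ne1$. As in (15),

$$d_k\le\sum_{j\in O^B}y_j(a_{kj}-a_{1j})+\sum_{i\in O^A}\theta_ix_i+C\eta e .$$

By (16), and (17) for B, $d_k\preceq-\gamma_kt^B+\ell+C\eta\sigma$. Moreover $Er\preceq r+\eta D\preceq C\eta\sigma$, and both $D_k$ and $\ell$ are $\preceq C\sigma$. Part of the negative term $-\gamma_kt^B$ can therefore absorb the errors and a fixed fraction of $\ell$. So there is $c_0\in(0,1)$, independent of $\eta$, such that for small $\eta$

$$u_k-s+4\eta D_k\preceq(1-c_0)\ell-c_0\sigma.\tag{18}$$

Fix $\eta<c_0$ small enough for all the above, for both players.

*Step 3: $\Lambda$ grows like a power of $n$.* This is not yet known if $O^A$ is empty. Define

$$\Psi(q,\Lambda)=\int_1^q\frac{dp}{\min\{p,\eta\Lambda\}},\qquad \omega=\frac1{\min\{q_k,\eta\Lambda\}}\le\frac1\eta .$$

The function $\Psi$ is nonnegative, concave in $q$ and nonincreasing in $\Lambda$. Hence $\Delta\Psi(q_k,\Lambda)\le\omega r_k+\ell/\eta$. Now $E(\omega r_k)=(u_k-s)/\tilde Q$, so (7) and (18) give

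$$\omega r_k\preceq\frac{u_k-s+2\eta D_k}{\Lambda}\preceq\frac{\ell-c_0\sigma}{\Lambda}.$$

Summing, $\sqrt n/\Lambda_n=O(\Lambda_n+\log n)$. So $\Lambda_n$ is at least of order $n^{1/4}$.

*Step 4: $k$ vanishes.* Suppose that $\delta=\min\{\eta,\limsup q_k/\Lambda\}$ is positive. Call a period high if $q_k\ge(1-\eta)\delta\Lambda$. In all late high periods, $\ell_k=0$ and $|x_k-\delta|\le2\eta\delta$. If $\tau,\dots,n-1$ are such periods, then by (7) and (18),

$$q_{kn}-q_{k\tau}\le\delta\sum_{m=\tau}^{n-1}(u_k-s+4\eta D_k)+O(\log n)\le(1-c_0)\delta(\Lambda_n-\Lambda_\tau)+O(\log n).$$

Take $\tau$ to be the start of the current run of late high periods. Then $q_{k\tau}\le(1-\eta)\delta\Lambda_\tau+O(1)$. Since $\eta<c_0$, it follows that $q_{kn}\le(1-\eta)\delta\Lambda_n+O(\log n)$ for all $n$. By Step 3, $\limsup q_k/\Lambda\le(1-\eta)\delta$, a contradiction.

Each player has a strategy other than 1, so Step 1 or Step 3 gives $\Lambda\to\infty$ for both. ∎

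**Proof of Proposition 5.** Write $d=d^A_1$ and $F_n=\sum^nd$. Say that the follower *errs* if she does not make the best reply to the move played. This has conditional probability at most $Cd$. By S1 and S3,

$$u_1-u_k\ge \frac c{Q^B}\quad(k\ne1),\qquad d\ge c\,\frac{1-x_1}{Q^B}+c\,\frac{y_1}{Q^A}.\tag{19}$$

*Step 1: $F_n$ is at least of order $\sqrt n$.* Put $p=y_1+1-x_1$. By (19) and Proposition 1, it is enough to show that $\liminf n^{-1}\sum^np>0$. This is clear if $Q^B$ is bounded.

Otherwise, apply Lemma 2 to the leader's strategy 1. By S2, $d_1^B\ge c(1-y_1)-C(1-x_1)$, so $g(q^B_1)d^B_1\ge c-CKp$. With $\varepsilon$ small, the second part of (10) gives $(c/2-CKp)/Q^B\preceq0$. Multiply by the nondecreasing sequence $\Lambda^B$ and sum by parts:

$$\sum\nolimits^n\frac{\Lambda^B}{Q^B}\,(c/2-CKp)\le O(\Lambda^B_n\log n)=o(n).$$

Since $\Lambda^B/Q^B\to1$, the claim follows.

*Step 2: payoffs seldom change.* By (7), the follower errs $O(F_n)$ times in the first $n$ periods. For the leader, (3) gives the identity

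$$\pi r=(1-\beta/2)r^2+\Delta(s^2)/(2\beta).$$

Unless the follower errs, $\pi^Br^B=\sum_jb_{j1}r^B_j$. For each $j$,

$$\sum\nolimits^nr_j^B=q^B_{jn}-q^B_{j0}-\sum\nolimits^n\ell^B_j=O(\sqrt n).$$

Hence $\sum^n(r^B)^2=O(F_n)$. By (12), the leader's payoff changes $O(F_n)$ times. By S2, he therefore switches moves $O(F_n)$ times. The follower's payoff can change only at a switch, or on entering or leaving an error.

Now (12) gives $|r_{m+1}|\le(1-\beta)|r_m|+|\Delta\pi_m|$. So $\sum^n|r|=O(F_n)$ for both players. A switch has conditional probability at least $1/Q^B$, and $D^A_1\le D^A+d$. By (7),

$$\sum\nolimits^n\big(D^A+D^A_1+D^B+1/Q^B\big)=O(F_n).\tag{20}$$

*Step 3: $Q^A\to\infty$.* For $k\ne1$, convexity gives

$$\Delta\frac{q_1}{q_k}\ge\Big(\frac{r_1}{q_k}-\frac{q_1r_k}{q_k^2}\Big)-\frac{q_1\ell_k}{q_k^2}.$$

The bracket has conditional mean $q_1(u_1-u_k)/(q_kQ)$. Suppose that $Q$ is bounded. Then the last term is summable, and the sum over $k$ of these means is at least a positive multiple of $d$. Apply (7), stopping the terms when $Q$ exceeds a fixed integer. By (20), the martingale part is $o(F_n)$. So $\sum_kq_1/q_k\to\infty$, which is impossible when $Q$ is bounded.

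*Step 4: second-order terms are summable.* Put $\Phi_n=\sum^nd/Q^A$. By Step 1, Proposition 1 and summation by parts, $\Phi_n$ is at least of order $\log n$. By (20) and reweighting, $\Gamma_n=O(\Phi_n)$ for the follower's strategy 1. With $\varepsilon$ small, (10) gives

$$\Phi_n\le2K\log q^A_{1n}+O(1).$$

So $\Phi_n=O(\log n)$, and $q^A_{1n}$ eventually exceeds some positive power of $n$.

We have $F_n=O(Q^A_n\Phi_n)$, and $n/Q^B_n=O(F_n)$ by (20). It follows that $F_n=O(\sqrt n\log n)$, and that both $1/Q^A_n$ and $1/Q^B_n$ are $O(n^{-1/2}\log n)$. Summing over dyadic blocks of periods,

$$\sum\frac{D^A}{(Q^A)^2}<\infty,\qquad\sum\frac{D^B}{(Q^B)^2}<\infty,\qquad\sum\frac{D_1^A}{q_1^AQ^A}<\infty.\tag{21}$$

*Step 5: convergence.* For either player, let $\|q\|$ be the Euclidean norm of the propensities, and put

$$\zeta=\frac{q_1}{\|q\|},\qquad \xi=\frac{r_1}{q_1}-\sum_k\frac{q_kr_k}{\|q\|^2},\qquad\text{so that}\qquad E\xi=\sum_k\frac{q_k^2}{\|q\|^2}\,\frac{u_1-u_k}{Q}.$$

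We must show that $\zeta\to1$. Note that $q_k\ell_k\le C|r|$, since the floor binds only for small propensities.

For the follower, in late periods, both $|\Delta\log\zeta-\xi|$ and $\xi^2$ are at most $C(|r_1|/q_1^2+|r|/Q^2)$. By (21) and martingale convergence, $\log\zeta_n-\sum^nE\xi$ converges. By (19),

$$E\xi\ge c\,\frac{1-\zeta^2}{Q^AQ^B}\ge0.$$

As $\log\zeta\le0$, the series $\sum E\xi$ is finite and $\zeta$ converges. By (5), its limit is 1.

For the leader it now follows that $u_1-u_k\ge c$ eventually, for all $k\ne1$. We have $\Delta\zeta\ge\zeta\xi-C|r|/Q^2$ and $|\zeta\xi|\le C|r|/Q$. By (21), the bounded sequence $\zeta$ is the sum of a convergent sequence and one whose increments are eventually at least $c\,\zeta(1-\zeta^2)/Q$. So $\zeta$ converges, and $\sum\zeta(1-\zeta^2)/Q<\infty$. But $\zeta\ge1/Q$, and $\sum1/Q^2=\infty$ by Proposition 1. The limit is therefore 1. ∎
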